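\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eu}{\mathbb{E}_{\mathbf u}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Short}{\mathcal{S}}
\newcommand{\Rmass}{\underline R^{\mathrm{mass}}}
\newcommand{\Rpoly}{\underline R^{\mathrm{poly}}}
\newcommand{\Rstar}{\underline R^{\star}}

\title{Dependence-Adaptive Certificates for\\ Aggregate Disambiguation Systems}
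\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite panel of evaluators may fail to reproduce the decision of the population from which it is drawn. Lago, Castellana, and Nem\v{s}e give a lower confidence bound on the fraction of candidate solutions for which such failure is rare. It uses $M$ i.i.d.\ evaluator rows and $A$ i.i.d.\ candidates, and it allows arbitrary dependence within a row. We construct a bound that uses the same matrix, has the same confidence under arbitrary within-row dependence, is never smaller, and adapts to the unknown strength of the dependence. Suppose that votes on different candidates have covariance at most $\rho$ in absolute value, and that a fraction $O(x^\kappa)$ of candidates lies within $x$ of the certification boundary. If $\log A\le M/\lceil\log^2(eM)\rceil$, the worst-case expected shortfall of our bound has order
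\[
A^{-1/2}+\Bigl(\frac{\rho+1/\log A}{M}\Bigr)^{\kappa/2}.
\]
This order is minimax optimal, even among procedures that are told $\rho$ and $\kappa$. For larger $A$ our bound is optimal within a factor $O(\log^\kappa(eM))$. The earlier bound has worst-case shortfall at least of order $(\log M/M)^{\kappa/2}$ for every value of its slack parameter, even with independent columns. The main new tool is a distribution-free upper confidence bound for the operator norms of entrywise powers of the row covariance matrix. The results concern rates: our constants are very large, and we claim no numerical gain at practical sample sizes.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Evaluators who read the same natural-language task and the same proposed answer need not vote alike. An aggregate disambiguation system (ADS), in the sense of Lago, Castellana, and Nem\v{s}e~\cite{lago}, settles such a task by polling a panel. Its quality is measured by its \emph{coverage}: the fraction of candidate solutions on which a fresh panel is very likely to agree with the whole evaluator population.

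Coverage is certified from a matrix of votes in which each evaluator judges every candidate. Reusing evaluators makes the columns dependent. A few unusually lenient rows raise all column averages together, and additional columns do not cancel this error. The main theorem of~\cite{lago} is a lower confidence bound that survives any such dependence. It does so by examining each column separately, and it never measures how much dependence is present.

This leaves two questions. How close to the true coverage can a valid bound be? And must a bound that tolerates arbitrary dependence be less accurate when the dependence happens to be weak? Under a margin condition we determine the optimal order of accuracy and show that tolerance of arbitrary dependence costs only a constant factor. Both answers are exact in order unless the number of columns is nearly exponential in the number of rows, where a logarithmic gap remains.

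\subsection{Relation to prior work}

The neighboring results either allow dependence and treat columns one at a time, or pool columns and assume independence. We compare them by the scale on which they can locate acceptance probabilities relative to a boundary. Throughout, $M$ counts rows and $A$ counts columns.

\paragraph{Certificates under shared rows.}
The mass-controlled certificate of~\cite{lago} combines an exact interval for each column with Markov's inequality for the mass of failed intervals, and subtracts a slack parameter. That paper proves validity and studies power by simulation. Proposition~\ref{prop:mass} below shows that its scale is at best $\sqrt{\log M/M}$. In multiple testing, closed testing and e-values also bound the number of true discoveries under arbitrary dependence by combining evidence on individual hypotheses~\cite{goeman,vovk}.

\paragraph{Binomial mixtures.}
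With independent columns, the column sums form a sample from a binomial mixture. Pooling them can resolve the mixing law on a scale finer than $M^{-1/2}$~\cite{tian,vinayak}, and confidence bounds for tail masses are given in~\cite{brennan,basu,ye}. The closest result is due to Lin, He, Liang, and Chen~\cite{lin}, who complete work that they attribute to Zhang and Amini. Under a margin condition with exponent $\kappa$, they show that the mass above a threshold has minimax error of order
\[
A^{-1/2}+\bigl(M\min\{\log(eA),M\}\bigr)^{-\kappa/2}.
\]
They also obtain intervals of this expected length that are valid for every mixing law, by bracketing the target between polynomials. Their guarantees assume independent columns. The case $\rho=0$ of our minimax rate is theirs. What is new in that case is that, for $A$ in the range stated in the abstract, the rate is attained by a bound that stays valid when independence fails.

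\paragraph{Polynomial scores and correlation.}
Unbiased estimation of a polynomial approximation, paired with a moment-matching lower bound, goes back to~\cite{lepski,cailow}. Our polynomial uses Ingham's product construction of rapidly decaying kernels~\cite{ingham}. Its variance follows from Hoeffding's decomposition~\cite{hoeffding}, in analogy with Efron's expansion for correlated normal scores~\cite{efron}, and we amplify confidence by a median of means~\cite{nemirovsky}. Kong and Valiant~\cite{kong} show that spectral features of a covariance matrix can be estimated from too few samples to estimate the matrix itself. Our spectral test is in that spirit, but it gives one-sided finite-sample bounds for entrywise powers of high order.

\paragraph{Adaptive allocation.}
Another literature saves samples by deciding sequentially which column to query~\cite{lee,giles,quantum}. We keep the fixed matrix design of~\cite{lago}.

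\subsection{Contributions and organization}

We prove three results.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item There is a certificate, valid under arbitrary within-row dependence and simultaneously over a grid of panel sizes, that is never below the certificate of~\cite{lago} and whose shortfall adapts to the dependence (Theorem~\ref{thm:main}).
\item Under a margin condition, its shortfall is minimax optimal at every level of dependence when $\log A\le M/\lceil\log^2(eM)\rceil$, and optimal up to a power of $\log M$ otherwise (Theorem~\ref{thm:minimax}). The earlier certificate cannot be tuned to reach the optimal order in $M$ (Proposition~\ref{prop:mass}).
\item Entrywise powers of the row covariance matrix admit upper confidence bounds without structural assumptions (Lemma~\ref{lem:spectral}). These detect covariances down to nearly $1/M$, although a single covariance can be estimated only to order $M^{-1/2}$.
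\end{enumerate}

Section~\ref{sec:methodology} constructs the certificate, Section~\ref{sec:optimality} states its optimality, and Section~\ref{sec:discussion} discusses its scope. The appendices contain all proofs.

\section{Methodology}\label{sec:methodology}

\subsection{System and estimand}

A \emph{unit} $u$ is a frozen candidate solution. Units $u_1,\dots,u_A$, with $A\ge3$, are drawn i.i.d.\ from a law $\pi$. Evaluator rows $Z_1,\dots,Z_M$ are drawn i.i.d.\ from a law $\nu$, independently of the units. Given both samples, the votes $Y_{i,a}$ are independent Bernoulli variables with means $f(Z_i,u_a)$, where $f$ is any measurable function into $[0,1]$. We call $P=(\pi,\nu,f)$ a \emph{model}. Only the votes are observed.

Binary-valued $f$ gives the design of~\cite{lago}, in which a row determines all of its votes. If $f$ does not depend on its first argument, the columns are independent. Write
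\[
p(u)=\E f(Z,u),\qquad \sigma(u,u')=\Cov\bigl(f(Z,u),f(Z,u')\bigr),\qquad Z\sim\nu .
\]

Fix a threshold $\tau\in(0,1)$ and a tolerance $\delta\in(0,1/2)$. At acceptance probability $p$, the population accepts if $p\ge\tau$. A fresh panel of size $K$ accepts if its $\mathrm{Binomial}(K,p)$ count is at least $\lceil\tau K\rceil$. Let $G_K$ be the set of $p$ at which the two decisions differ with probability at most $\delta$. The coverage is
\[
R_K=\pi\{u:p(u)\in G_K\}.
\]
The panel's acceptance probability increases strictly and continuously from $0$ to $1$. If it equals $\delta$ at $p'$ and $1-\delta$ at $p''$, then $[0,1]\setminus G_K$ is an interval with endpoints $p_-=\min\{p',\tau\}$ and $p_+=\max\{p'',\tau\}$, and $0<p_-<p_+<1$. The \emph{gap} of $p$ is
\[
\Delta_K(p)=\min\{|p-p_-|,\,|p-p_+|\}.
\]

\subsection{Dependence level and shortfall}

\begin{definition}[Dependence Level]
A model has \emph{dependence level at most $\rho$} if, for $\pi$-almost every $u$,
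\[
\pi\{u':|\sigma(u,u')|>\rho\}\le1/A .
\]
\end{definition}

Every model has level at most $1/4$, and independent columns have level $0$. The exceptional mass accommodates occasional duplicated units. We measure the conservatism of a lower bound $\underline R$ for $R_K$ by its \emph{shortfall}
\[
\Short_P(\underline R)=\E_P(R_K-\underline R)_+ .
\]

Fix a finite grid $\calK$ of panel sizes, positive budgets with $\eta_E+\eta_G<1$, and a slack $\xi_E\in(0,1)$. The certificate of~\cite{lago} forms a binomial interval with miscoverage $\eta_E\xi_E$ for each column and counts the number $S_K$ of intervals contained in $G_K$. It returns
\[
\Rmass_K=\bigl(\ell_A(S_K;\eta_G/|\calK|)-\xi_E\bigr)_+ ,
\]
where $\ell_A(\cdot\,;\cdot)$ is the one-sided Clopper--Pearson lower limit for $A$ trials. It is valid over $\calK$ with confidence $1-\eta_E-\eta_G$.

\subsection{Finite-matrix certificate}\label{sec:certificate}

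Half of the rows are used to measure dependence, and the other half to estimate coverage. Put
\[
\eta=\eta_E\eta_G,\quad
\lambda=\log\frac{3|\calK|}{\eta},\quad
\Lambda=\lceil\log^2(eM)\rceil,\quad
t=A^{-1/2}+e^{-\Lambda},\quad
\alpha=\frac{\eta e^{-\Lambda}}{6}.
\]
Let $b$ be the least odd integer with $b\ge8\lambda$, and let $n=\lfloor M/4\rfloor$ and $m=\lfloor M/(2b)\rfloor$. If $n<4\Lambda$ or $m=0$, set $\Rpoly_K=0$. Otherwise proceed as follows. The symbol $\circ$ denotes the entrywise product, $J$ the $A\times A$ all-ones matrix, and $\|\cdot\|$ the operator norm.

\paragraph{Dependence tests.}
For $i\le n$, let $X_i\in\{-1,0,1\}^A$ be row $2i-1$ minus row $2i$. For an integer $L\ge1$, define
\[
\widehat\sigma_{aa'}=\frac1{2n}\sum_{i=1}^nX_{i,a}X_{i,a'},\qquad
\varepsilon_0=\sqrt{\frac{\log(2A^2/\alpha)}{2n}},\qquad
N(L)=\max_a\#\{a':L(|\widehat\sigma_{aa'}|+\varepsilon_0)>1\}.
\]
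We say that $L$ passes the \emph{entrywise test} if
\begin{equation}\label{eq:entry-test}
e^LN(L)/A\le t .
\end{equation}
For $k\le n$, let $r=\lfloor n/k\rfloor$, split $\{1,\dots,kr\}$ into consecutive groups $I_1,\dots,I_k$ of size $r$, and set
\begin{equation}\label{eq:Hk}
H_k=F_1\circ\dots\circ F_k,\qquad
F_s=\frac1r\Bigl(J+\sum_{i\in I_s}X_iX_i^\top\Bigr).
\end{equation}
Let $k(j)$ be the least even integer that is at least $\max\{j,4\Lambda\}$. Since $m\le M/16\le n-1$, we have $k(j)\le n$ for $j\le m$. We say that $L$ passes the \emph{spectral test} if
\begin{equation}\label{eq:spectral-test}
\frac{n}{\alpha A}\sum_{j=1}^m\frac{L^{k(j)}\,\|H_{k(j)}\|}{j!}\le t .
\end{equation}
Let $\widehat L$ be the largest $L\le m$ that passes either test, or $1$ if there is none.

\paragraph{Polynomial score.}
Let $d=\lfloor(m\widehat L)^{1/2}/(5C_1)\rfloor$, where $C_1$ is the absolute constant of Lemma~\ref{lem:poly}. If $d=0$, set $\Rpoly_K=0$. Otherwise that lemma gives an explicit polynomial $g_K(p)=\sum_jg_{K,j}p^j$ of degree at most $4d\le m$ that lies below the indicator of $G_K$. With $(y)_j$ denoting a falling factorial, its unbiased estimator from $y$ positive votes out of $m$ is
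\[
\widehat g_K(y)=\sum_jg_{K,j}\,\frac{(y)_j}{(m)_j}.
\]

\paragraph{Aggregation.}
Take $b$ disjoint blocks of $m$ rows from those after row $2n$. In each block, average $\widehat g_K$ over the $A$ column counts. Let $\Phi_K^{\mathrm{med}}$ be the median of the $b$ averages, and let $\Rpoly_K$ be the number
\[
\Phi_K^{\mathrm{med}}-t-\sqrt{\lambda/(2A)}
\]
clipped to $[0,1]$. The certificate is
\[
\Rstar_K=\max\{\Rmass_K,\Rpoly_K\}.
\]

\begin{theorem}[Dependence-Adaptive Certificate]\label{thm:main}
Under the sampling design above, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item In every model, with probability at least $1-\eta_E-\eta_G$,
\[
R_K\ge\Rstar_K\ge\Rmass_K\qquad\text{for all }K\in\calK .
\]
\item There are $c,C>0$, depending only on $\eta_E\eta_G$ and $|\calK|$, such that for all $M\ge1$, $A\ge3$, $K\in\calK$, and every model $P$ of dependence level at most $\rho$,
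\[
\Short_P(\Rstar_K)\le C\Bigl\{A^{-1/2}+e^{-\Lambda}+\int\exp\Bigl(-c\sqrt{\Delta_K(p(u))/h}\Bigr)\,d\pi(u)\Bigr\},
\]
where
\begin{equation}\label{eq:h}
h^2=\frac1M\Bigl(\rho+\frac1{\log A}+\frac\Lambda M\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

The polynomial stays below the indicator by an amount $w(p)$ that is concentrated within about $1/d$ of the boundary, and its derivatives are bounded in terms of the same $w$. If covariances are small compared with $m/d^2$, the fluctuation caused by shared rows is then smaller than the average of $w$. The built-in deficit pays for that fluctuation, so the mass near the boundary never has to be estimated. The tests determine how large $d$ may be. Appendices~\ref{app:poly}--\ref{app:main} give the details.

\section{Optimality Results}\label{sec:optimality}

\subsection{Minimax shortfall}

Fix $K\in\calK$ and let $x_0=\frac14\min\{p_+-p_-,1-p_+\}$. For $\rho\in[0,1/4]$ and $\kappa,B>0$, let $\calP(\rho,\kappa,B)$ be the class of models of dependence level at most $\rho$ that satisfy the margin condition
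\begin{equation}\label{eq:margin}
\pi\{u:\Delta_K(p(u))\le x\}\le Bx^\kappa\qquad(0<x\le x_0).
\end{equation}
A bounded density of $p(u)$ corresponds to $\kappa=1$. Constants in this section may depend on $\kappa$, $B$, $\tau$, $\delta$, $\calK$, $\eta_E$, and $\eta_G$, but not on $M$, $A$, $\rho$, or $\xi_E$.

\begin{theorem}[Minimax Shortfall]\label{thm:minimax}
For all $M\ge1$, $A\ge3$, and $\rho\in[0,1/4]$,
\[
\sup_{P\in\calP(\rho,\kappa,B)}\Short_P(\Rstar_K)
\le C\Bigl\{A^{-1/2}+\Bigl(\frac{\rho+1/\log A+\Lambda/M}{M}\Bigr)^{\kappa/2}\Bigr\}.
\]
Conversely, let $\underline R$ be any possibly randomized function of the votes such that $\Prob_P(\underline R\le R_K)\ge1/2$ for all $P\in\calP(\rho,\kappa,B)$. Then
\[
\sup_{P\in\calP(\rho,\kappa,B)}\Short_P(\underline R)
\ge c\Bigl\{A^{-1/2}+\Bigl(\frac{\rho+1/\log A+1/M}{M}\Bigr)^{\kappa/2}\Bigr\}.
\]
The two bounds have the same order if $\log A\le M/\Lambda$ or $\rho\ge\Lambda/M$. Their ratio is always $O(\log^\kappa(eM))$.
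\end{theorem}

The competitor in the lower bound may know $(\rho,\kappa,B)$ and need be valid only on that class. The certificate $\Rstar_K$ uses none of these parameters and is valid in every model.

\subsection{Comparison with the mass-controlled certificate}

A small slack widens the column intervals, while a large slack is subtracted from the bound. No choice avoids both losses.

\begin{proposition}[Shortfall of the Mass-Controlled Certificate]\label{prop:mass}
Suppose $\eta_G\le1/2$. There are $c>0$ and $M_0$ such that, for all $M\ge M_0$, $A\ge3$, and $\xi_E\in(0,1)$,
\[
\sup_{P\in\calP(0,\kappa,B)}\Short_P(\Rmass_K)\ge c\Bigl(\frac{\log M}{M}\Bigr)^{\kappa/2}.
\]
\end{proposition}

Table~\ref{tab:rates} collects the consequences. With $\kappa=1$ and independent columns, for example, additional columns take the shortfall of $\Rstar_K$ down to $O(\log M/M)$. The worst-case shortfall of $\Rmass_K$ remains at least of order $\sqrt{\log M/M}$.

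\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Dependence level & Columns & Upper bound for $\Rstar_K$ & Minimax lower bound\\
\midrule
$\rho=1/4$ (arbitrary) & any $A$ & $M^{-\kappa/2}$ & $M^{-\kappa/2}$\\
$\rho\ge1/\log A$ & $\log A\le M/\Lambda$ & $(\rho/M)^{\kappa/2}$ & $(\rho/M)^{\kappa/2}$\\
$\rho\le1/\log A$ & $\log A\le M/\Lambda$ & $(M\log A)^{-\kappa/2}$ & $(M\log A)^{-\kappa/2}$\\
$\rho=0$ & $\log A\ge M$ & $(\log(eM)/M)^{\kappa}$ & $M^{-\kappa}$\\
\bottomrule
\end{tabular}
\caption{Orders of the worst-case shortfall under~\eqref{eq:margin}, omitting the common term $A^{-1/2}$. In every row, the worst-case shortfall of $\Rmass_K$ is at least of order $(\log M/M)^{\kappa/2}$ for large $M$.}
\label{tab:rates}
\end{table}

\section{Discussion}\label{sec:discussion}

Shared evaluators and a finite number of candidates limit accuracy through the single sum $\rho+1/\log A$. Once $\log A$ exceeds $1/\rho$, further candidates improve the order of the shortfall only through the term $A^{-1/2}$. The remaining error can be reduced only by more rows or less correlated rows. In the range where our bounds match, an analyst who assumes weak dependence gains no better rate than one who lets the matrix certify it.

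Several limitations remain. The constants in our construction are so large that $\Rpoly_K$ is zero at the sample sizes of the experiments in~\cite{lago}, where $\Rstar_K$ therefore equals $\Rmass_K$. The proof of validity uses only the degree and the two displayed properties in Lemma~\ref{lem:poly}, so numerically optimized polynomials could be substituted. We have not explored this. We also do not know whether the logarithmic gap for $\log A>M/\Lambda$ and $\rho<\Lambda/M$ is necessary. Finally, as in~\cite{lago}, rows must be i.i.d., the grid must be fixed in advance, and coverage says nothing about whether the population's decisions are correct.

\appendix
\section{Notation Summary}\label{app:notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$G_K,\ R_K,\ \Delta_K$ & Good set, coverage, and gap\\
$n,\ b,\ m$ & Number of row differences, number of blocks, and rows per block\\
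$\Lambda,\ t,\ \alpha$ & $\lceil\log^2(eM)\rceil$, test tolerance, and failure level of each test\\
$\Eu,\ \Var_{\mathbf u}$ & Expectation and variance given $u_1,\dots,u_A$\\
$p_a$ & Acceptance probability $p(u_a)$\\
$\Sigma=(\sigma_{aa'})$ & Covariance matrix of one row given the units\\
$\Sigma^{\circ k}$ & Entrywise $k$th power, with $\Sigma^{\circ0}=J$\\
$\bar w$ & Average of the coordinates of $w\in\mathbb R^A$\\
\bottomrule
\end{tabular}
\end{center}

Given the units, the rows are i.i.d.\ vectors with means $(p_a)$. Their covariances are $\sigma_{aa}=p_a(1-p_a)$ and $\sigma_{aa'}=\sigma(u_a,u_{a'})$ for $a\ne a'$. In particular, $|\sigma_{aa'}|\le1/4$ and $\Eu X_iX_i^\top=2\Sigma$.

\section{Polynomial Scores}\label{app:poly}

In this appendix $K$ is fixed and omitted. Let $C_0=2200$ and $C_1=32e^2C_0^3$.

\begin{lemma}[Minorant with a Local Deficit]\label{lem:poly}
Let $d\ge1$ be an integer and $w(p)=\exp(-\frac13\sqrt{d\Delta(p)})$. There is a polynomial $g$ of degree at most $4d$ such that, for all $p\in[0,1]$ and $j\ge1$,
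\[
w(p)\le\ind_G(p)-g(p)\le C_1w(p),\qquad |g^{(j)}(p)|\le(C_1d)^jw(p).
\]
\end{lemma}

\begin{proof}
\emph{The kernel.} For an integer $q\ge1$, let
\[
D_q(z)=\frac1{2q+1}\sum_{|l|\le q}e^{\mathrm ilz}=\frac{\sin((q+\frac12)z)}{(2q+1)\sin(z/2)}.
\]
For $z=x+\mathrm iy$ with $|x|\le\pi$, we have $|\sin(z/2)|\ge|\sin(x/2)|\ge|x|/\pi$. The two formulas therefore give
\[
|D_q(z)|\le e^{2q|y|}\min\Bigl\{1,\frac{\pi}{(2q+1)|x|}\Bigr\}.
\]
Put $q_l=\lfloor d/l^2\rfloor$ and $\Pi=\prod_{1\le l\le\sqrt d}D_{q_l}^2$. Since $\sum_lq_l\le2d$, this is an even trigonometric polynomial of degree at most $4d$, with $0\le\Pi\le\Pi(0)=1$ on the real line. Bernstein's inequality gives $|\Pi'|\le4d$. Hence $\Pi\ge1/2$ on $|x|\le1/(8d)$, and $\int_{-\pi}^\pi\Pi\ge1/(8d)$.

For each $l\le\frac13\sqrt{d|x|}$, the minimum above at $q=q_l$ is at most $\pi l^2/(d|x|)\le\pi/9<1/e$. Thus the normalized kernel $\mathcal J=\Pi/\int_{-\pi}^\pi\Pi$ satisfies
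\[
|\mathcal J(x+\mathrm iy)|\le8d\exp\bigl(2+8d|y|-\tfrac23\sqrt{d|x|}\bigr)\qquad(|x|\le\pi).
\]
Let $\Omega(x)=\exp(\frac13\sqrt{d|x|})$. As $\int_{\mathbb R}e^{-\sqrt{|x|}/3}dx=36$ and $288e^2<C_0$,
\begin{equation}\label{eq:kernel}
\int_{-\pi}^\pi|\mathcal J(x+\mathrm iy)|\,\Omega(x)\,dx\le C_0e^{8d|y|}.
\end{equation}
Moreover $\int_{-\pi}^\pi\mathcal J(x+\mathrm iy)\,dx=1$ for every $y$, since only the constant Fourier coefficient contributes.

\emph{The polynomial.} Extend $G$ to $\mathbb R$ by adding all points outside $[0,1]$, and extend $\Delta$ and $w$ by their formulas. Set $\phi(\theta)=\ind_G(\frac12+\cos\theta)$ and $W(\theta)=w(\frac12+\cos\theta)$. For all real $\theta$ and $x$,
\begin{equation}\label{eq:slow}
\frac{W(\theta)}{\Omega(x)}\le W(\theta-x)\le W(\theta)\Omega(x),\qquad
|\phi(\theta-x)-\phi(\theta)|\le W(\theta)\Omega(x).
\end{equation}
The first pair of inequalities holds because $\Delta(\frac12+\cos\theta)$ is $1$-Lipschitz and the square root is subadditive. The last holds because $\phi(\theta-x)\ne\phi(\theta)$ forces $\Delta(\frac12+\cos\theta)\le|x|$.

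Let $\psi=\phi-C_0(C_0+1)W$ and $T(z)=\int_{-\pi}^\pi\psi(x)\mathcal J(z-x)\,dx$. This is an even real trigonometric polynomial of degree at most $4d$. Hence $T(z)=g(\frac12+\cos z)$ for a polynomial $g$ of degree at most $4d$. By~\eqref{eq:kernel} and Jensen's inequality, $\int_{-\pi}^\pi\mathcal J/\Omega\ge1/C_0$. Together with~\eqref{eq:slow}, this gives
\[
T(\theta)-\phi(\theta)\le C_0W(\theta)-(C_0+1)W(\theta)=-W(\theta),
\]
which is the lower bound on $\ind_G-g$.

For $\zeta=x'+\mathrm iy$, periodicity gives
\[
T(\theta+\zeta)-\phi(\theta)=\int_{-\pi}^\pi\bigl(\psi(\theta+x'-x)-\phi(\theta)\bigr)\mathcal J(x+\mathrm iy)\,dx .
\]
By~\eqref{eq:slow}, the bracket has modulus at most $2C_0^2W(\theta)\Omega(x')\Omega(x)$. Therefore
\begin{equation}\label{eq:complex}
|T(\theta+\zeta)-\phi(\theta)|\le2C_0^3\,W(\theta)\,\Omega(|\zeta|)\,e^{8d|\zeta|}.
\end{equation}
Taking $\zeta=0$ gives the upper bound on $\ind_G-g$.

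\emph{The derivatives.} We may assume $j\le4d$. Let $p\in[0,1]$ and let $z$ be complex with $|z-p|\le j/(16d)\le1/4$. On the disc of radius $3/4$ about the origin, $\arccos$ is analytic and its derivative has modulus less than $2$. Hence $z=\frac12+\cos(\theta+\zeta)$ with $\theta=\arccos(p-\frac12)$ and $|\zeta|\le j/(8d)$. By~\eqref{eq:complex}, $|g(z)-\ind_G(p)|\le2C_0^3e^{2j}w(p)$. Cauchy's estimate yields
\[
|g^{(j)}(p)|\le j!\,(16d/j)^j\,2C_0^3e^{2j}w(p)\le(C_1d)^jw(p).\qedhere
\]
\end{proof}

The next definition isolates the property of $\Sigma$ that the tests must establish.

\begin{definition}[Safe Value]
Given the units, an integer $L\ge1$ is \emph{safe} if, for all $w\in[0,1]^A$,
\begin{equation}\label{eq:safe}
\frac1{A^2}\sum_{a,a'}w_aw_{a'}\sum_{j=1}^m\frac{(L|\sigma_{aa'}|)^j}{j!}\le2\bar w^2+t\bar w .
\end{equation}
\end{definition}

The value $L=1$ is always safe, because $|\sigma_{aa'}|\le1/4$.

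\begin{lemma}[Block Variance]\label{lem:variance}
Let $L\le m$ be safe and let $1\le d\le\sqrt{mL}/(5C_1)$. Take $g$ and $w$ from Lemma~\ref{lem:poly}, and put $w_a=w(p_a)$. If $y_1,\dots,y_A$ are the column counts of a block of $m$ rows and $\Phi=A^{-1}\sum_a\widehat g(y_a)$, then
\[
\Eu\Phi=\frac1A\sum_ag(p_a),\qquad \Var_{\mathbf u}\Phi\le\tfrac14(\bar w+t)^2 .
\]
\end{lemma}

\begin{proof}
Number the rows of the block $1,\dots,m$. Since $\deg g\le4d\le m$,
\[
\widehat g(y_a)=\sum_{j=0}^m\frac{g^{(j)}(p_a)}{(m)_j}\sum_{\substack{I\subseteq\{1,\dots,m\}\\|I|=j}}\ \prod_{i\in I}(Y_{i,a}-p_a).
\]
Indeed, both sides are functions of $y_a$. When the votes are i.i.d.\ Bernoulli$(x)$, both have expectation $g(x)$, the right side by Taylor's formula. Completeness of the binomial family makes them equal.

The term $j=0$ gives the mean. Products over different sets $I$ are uncorrelated, also across columns, because rows are independent. Hence the covariance of $\widehat g(y_a)$ and $\widehat g(y_{a'})$ given the units is
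\[
\sum_{j=1}^m\frac{g^{(j)}(p_a)\,g^{(j)}(p_{a'})}{j!\,(m)_j}\,\sigma_{aa'}^j .
\]
We have $(m)_j\ge(m!)^{j/m}\ge(m/e)^j$ and $eC_1^2d^2/m\le L/8$. So the $j$th term has modulus at most $\frac18w_aw_{a'}(L|\sigma_{aa'}|)^j/j!$. By~\eqref{eq:safe}, the variance is at most $\frac18(2\bar w^2+t\bar w)\le\frac14(\bar w+t)^2$.
\end{proof}

\section{Certifying Weak Dependence}\label{app:tests}

\subsection{Entrywise Powers of the Covariance Matrix}

We use Schur's theorem that entrywise products of positive semidefinite (PSD) matrices are PSD. We also use that the operator norm is monotone on PSD matrices. Part~(i) below says that $\|H_k\|$ is rarely much smaller than $\|\Sigma^{\circ k}\|$, whatever the law of a row. Part~(ii) says that it is small under weak dependence. Its error term is $1/r$, whereas entrywise estimation would give $1/\sqrt r$.

\begin{lemma}[Spectral Bounds]\label{lem:spectral}
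Let $1\le k\le n$, and let $r$ and $H_k$ be as in~\eqref{eq:Hk}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item In every model, $\Eu\bigl[\|\Sigma^{\circ k}\|/\|H_k\|\bigr]\le1$.
\item If the dependence level is at most $\rho$, then $\E\|H_k\|/A\le(2\rho+2/r)^k+3^k\sqrt{2/A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on the units. The diagonal of $H_k$ is positive, so we may assume $\Sigma\ne0$. We first show that every fixed PSD matrix $Q$ with $Q\circ\Sigma\ne0$ satisfies
\begin{equation}\label{eq:one-step}
\Eu\frac{\|Q\circ\Sigma\|}{\|Q\circ F_s\|}\le1 .
\end{equation}
Scale so that $\|Q\|=1$, and let $v$ be a unit top eigenvector of $Q\circ\Sigma$. The variables
\[
x_i=v^\top(Q\circ X_iX_i^\top)v=(v\circ X_i)^\top Q\,(v\circ X_i),\qquad i\in I_s,
\]
are i.i.d., lie in $[0,1]$, and have mean $\mu=2\|Q\circ\Sigma\|$. The matrix $r\,Q\circ F_s=Q+\sum_{i\in I_s}Q\circ X_iX_i^\top$ is a sum of PSD matrices, so
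\[
r\|Q\circ F_s\|\ge\max\Bigl\{1,\sum_ix_i\Bigr\}\ge\frac12\Bigl(1+\sum_ix_i\Bigr).
\]
By convexity, $z^x\le1-(1-z)x$ for $z\in(0,1]$ and $x\in[0,1]$. Therefore
\[
\Eu\frac1{1+\sum_ix_i}=\int_0^1\Eu z^{\sum_ix_i}\,dz\le\int_0^1e^{-r\mu(1-z)}\,dz\le\frac1{r\mu}.
\]
The last two displays give $\Eu\|Q\circ F_s\|^{-1}\le2/\mu$, which is~\eqref{eq:one-step}.

Now replace the factors of $\Sigma^{\circ k}$ one at a time. For $0\le s\le k$, let
\[
V_s=\|F_1\circ\dots\circ F_s\circ\Sigma^{\circ(k-s)}\|.
\]
Each of these matrices has a positive diagonal entry, so $V_s>0$. Given $F_1,\dots,F_{s-1}$, which are independent of $F_s$, apply~\eqref{eq:one-step} with $Q=F_1\circ\dots\circ F_{s-1}\circ\Sigma^{\circ(k-s)}$. The ratio $V_{s-1}/V_s$ then has conditional mean at most one. Iterating gives $\Eu[V_0/V_k]\le1$.

(ii) Obtain $\widetilde X_i\in\{-1,1\}^A$ from $X_i$ by replacing every zero with an independent fair sign, and define $\widetilde H_k$ from these vectors by~\eqref{eq:Hk}. Given the data, $\widetilde X_i\widetilde X_i^\top$ has mean $X_iX_i^\top$ plus a nonnegative diagonal matrix. The signs in different groups are independent. By Schur's theorem, the conditional mean of $\widetilde H_k$ thus dominates $H_k$ in the PSD order. Jensen's inequality gives $\E\|H_k\|\le\E\|\widetilde H_k\|$.

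For $V\subseteq\{1,\dots,k\}$ and $\mathbf i\in\prod_{s\in V}I_s$, let $\chi_{\mathbf i}$ be the entrywise product of the vectors $\widetilde X_{i_s}$, $s\in V$. The empty product is the all-ones vector. Expanding~\eqref{eq:Hk},
\[
r^k\widetilde H_k=\sum_V\ \sum_{\mathbf i\in\prod_{s\in V}I_s}\chi_{\mathbf i}\chi_{\mathbf i}^\top .
\]
The inner sum has the same norm as the Gram matrix $(\langle\chi_{\mathbf i},\chi_{\mathbf i'}\rangle)$. Split this Gram matrix according to the set $U\subseteq V$ of positions at which $\mathbf i$ and $\mathbf i'$ differ. Factors at agreeing positions cancel, because $\widetilde X_{i,a}^2=1$. So the part belonging to $U$ is the tensor product of an identity matrix with the matrix
\[
\Gamma^U_{\mathbf i,\mathbf i'}=\langle\chi_{\mathbf i},\chi_{\mathbf i'}\rangle\,\ind[i_s\ne i'_s\text{ for all }s\in U],\qquad \mathbf i,\mathbf i'\in\prod_{s\in U}I_s .
\]
Consequently $r^k\|\widetilde H_k\|\le\sum_V\sum_{U\subseteq V}\|\Gamma^U\|$.

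Let $\widetilde\sigma_{aa'}=\Eu\widetilde X_{1,a}\widetilde X_{1,a'}$. It equals $2\sigma_{aa'}$ off the diagonal and $1$ on it. An entry of $\Gamma^U$ retained by the indicator involves $2|U|$ distinct vectors $\widetilde X_i$. Its second moment given the units is therefore $\sum_{a,a'}\widetilde\sigma_{aa'}^{2|U|}$, where $0^0=1$. The expected number of pairs $(a,a')$ with $|\widetilde\sigma_{aa'}|>2\rho$ is at most $2A$. Bounding the operator norm by the Frobenius norm gives
\[
\E\|\Gamma^U\|\le r^{|U|}\bigl(A^2(2\rho)^{2|U|}+2A\bigr)^{1/2}\le Ar^{|U|}\bigl((2\rho)^{|U|}+\sqrt{2/A}\bigr).
\]
Since $\sum_V\sum_{U\subseteq V}x^{|U|}=(2+x)^k$, we obtain
\[
r^k\,\E\|H_k\|/A\le(2+2r\rho)^k+(2+r)^k\sqrt{2/A}.
\]
Divide by $r^k$ and use $2+r\le3r$.
\end{proof}

\subsection{Soundness and Power of the Tests}

\begin{lemma}[Soundness]\label{lem:sound}
In every model, $\widehat L$ is safe with probability at least $1-2\alpha$.
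\end{lemma}

\begin{proof}
Condition on the units. By Hoeffding's inequality and a union bound, the event
\begin{equation}\label{eq:entry-event}
\max_{a,a'}|\widehat\sigma_{aa'}-\sigma_{aa'}|\le\varepsilon_0
\end{equation}
has probability at least $1-\alpha$. On this event, each $a$ has at most $N(L)$ partners $a'$ with $L|\sigma_{aa'}|>1$. Those pairs contribute at most $\bar w\,e^LN(L)/A$ to the left side of~\eqref{eq:safe}. The other pairs contribute at most $(e-1)\bar w^2$. Thus every $L$ satisfying~\eqref{eq:entry-test} is safe.

By Lemma~\ref{lem:spectral}(i), Markov's inequality, and a union bound, with probability at least $1-\alpha$ we have $\|\Sigma^{\circ k}\|\le(n/\alpha)\|H_k\|$ for all $k\le n$. Because $k(j)$ is even and at least $j$,
\[
(L|\sigma_{aa'}|)^j\le1+(L\sigma_{aa'})^{k(j)}.
\]
Also $w^\top\Sigma^{\circ k}w\le A\bar w\|\Sigma^{\circ k}\|$ for $w\in[0,1]^A$. The left side of~\eqref{eq:safe} is therefore at most
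\[
(e-1)\bar w^2+\bar w\,\frac n{\alpha A}\sum_{j=1}^m\frac{L^{k(j)}\|H_{k(j)}\|}{j!}.
\]
Thus every $L$ satisfying~\eqref{eq:spectral-test} is safe. The default value $1$ is safe as well.
\end{proof}

\begin{lemma}[Power]\label{lem:power}
There are $M_0$, $A_0$, and $C$, depending only on $\eta$ and $|\calK|$, with the following property. If $M\ge M_0$, $A\ge A_0$, and the dependence level is at most $\rho$, then with $h$ as in~\eqref{eq:h},
\[
\Prob\Bigl(\widehat L\ge\frac1{1000\,Mh^2}\Bigr)\ge1-Ct .
\]
\end{lemma}

\begin{proof}
Let
\[
L=\Bigl\lfloor\tfrac1{500}\min\{1/\rho,\ \log A,\ M/\Lambda\}\Bigr\rfloor ,
\]
with $1/0=\infty$. Then $\max\{1,L\}\ge1/(1000Mh^2)$. For large $M$ we have $n\ge\max\{4\Lambda,M/8\}$ and $m\ge\max\{1,L\}$. Since $\widehat L\ge1$, it suffices to assume $L\ge1$ and show that $L$ passes one of the tests with probability at least $1-Ct$.

\emph{Case $\log A\le M^{1/3}$.} For large $M$,
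\[
\varepsilon_0^2\le\frac4M\bigl(2\log A+\Lambda+\log(12/\eta)\bigr)\le16M^{-2/3}.
\]
Hence $\varepsilon_0\le4/\log A$ and $L(\rho+2\varepsilon_0)\le9/500$. On the event~\eqref{eq:entry-event}, it follows that $N(L)\le1+\max_aN_a$, where $N_a=\#\{a'\ne a:|\sigma_{aa'}|>\rho\}$. Given $u_a$, the count $N_a$ is binomial with mean at most one, so $\E e^{N_a}\le e^2$. Therefore $\max_aN_a\le2+2\log A$ with probability at least $1-1/A$. Outside an event of probability $\alpha+1/A\le2t$, we conclude for large $A$ that
\[
e^LN(L)/A\le A^{-3/4}(3+2\log A)\le t .
\]

\emph{Case $\log A>M^{1/3}$.} For $4\Lambda\le k\le n$ we have $r\ge n/(2k)\ge M/(16k)$, so
\[
L(2\rho+2/r)\le\frac2{500}+\frac{32k}{500\Lambda}\le\frac k{15\Lambda}.
\]
By Lemma~\ref{lem:spectral}(ii), the mean of the left side of~\eqref{eq:spectral-test} is at most
\[
\frac n\alpha\Biggl[\ \sum_{j=1}^m\frac1{j!}\Bigl(\frac{k(j)}{15\Lambda}\Bigr)^{k(j)}+\sqrt{\frac2A}\ \sum_{j=1}^m\frac{(3L)^{k(j)}}{j!}\Biggr].
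\]
In the first sum, the terms with $j\le4\Lambda$ have $k(j)=4\Lambda$ and total at most $2(4/15)^{4\Lambda}\le2e^{-4\Lambda}$. For $j>4\Lambda$, the number $k=k(j)$ is $j$ or $j+1$, so $j!\ge k!/k\ge(k/(2e))^k$. The $j$th term is then at most $(2e/15)^k\le e^{-j}$. Hence the first sum is at most $3e^{-4\Lambda}$.

Since $k(j)\le j+4\Lambda$ and $1\le3L\le M$, the second sum is at most $(3L)^{4\Lambda}e^{3L}\le M^{4\Lambda}A^{1/4}$. After multiplication by $\sqrt{2/A}$ it is at most $\sqrt2\,M^{4\Lambda}\exp(-M^{1/3}/4)$, which is below $e^{-4\Lambda}$ for large $M$.

As $n\le e^\Lambda$, the mean is at most $24e^{-2\Lambda}/\eta\le24t^2/\eta$. By Markov's inequality, the spectral test fails with probability at most $24t/\eta$.
\end{proof}

\section{The End-to-End Certificate}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R_{K,A}=A^{-1}\sum_a\ind_{G_K}(p_a)$ be the coverage of the sampled units. Let $\mathcal F$ be the sigma-algebra generated by the units and the first $2n$ rows. It determines $\widehat L$, $d$, and the polynomials. Given $\mathcal F$, the $b$ blocks are independent and have their original law given the units. When $d\ge1$, write $\bar g=A^{-1}\sum_ag_K(p_a)$ and $\bar w=A^{-1}\sum_aw(p_a)$. Lemma~\ref{lem:poly} gives
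\begin{equation}\label{eq:deficit}
\bar w\le R_{K,A}-\bar g\le C_1\bar w .
\end{equation}

(i) A bound equal to zero is always valid. Suppose that $d\ge1$ and $\widehat L$ is safe. By Lemma~\ref{lem:variance} and Chebyshev's inequality, each block average exceeds $\bar g+\bar w+t$ with conditional probability at most $1/4$. By Hoeffding's inequality, the median does so with conditional probability at most $e^{-b/8}\le e^{-\lambda}$. If it does not,~\eqref{eq:deficit} gives $\Phi_K^{\mathrm{med}}-t\le R_{K,A}$.

Since $AR_{K,A}\sim\mathrm{Binomial}(A,R_K)$, we also have $R_{K,A}\le R_K+\sqrt{\lambda/(2A)}$ except with probability $e^{-\lambda}$. Together with Lemma~\ref{lem:sound}, this gives
\[
\Prob(\Rpoly_K>R_K\text{ for some }K\in\calK)\le2\alpha+2|\calK|e^{-\lambda}\le\eta_E\eta_G .
\]

The argument of~\cite{lago} leaves this much error probability unused, as we now check. Given $\mathbf Z=(Z_1,\dots,Z_M)$, the columns are i.i.d. Let $\varphi(\mathbf Z)$ be the conditional probability that the interval of column $1$ misses $p(u_1)$. Its mean is at most $\eta_E\xi_E$, so $\varphi(\mathbf Z)\le\xi_E$ with probability at least $1-\eta_E$. For each such $\mathbf Z$, the count $S_K$ is binomial with success probability at most $R_K+\xi_E$. Clopper--Pearson inversion then gives $\Rmass_K\le R_K$ for all $K\in\calK$ with conditional probability at least $1-\eta_G$. The total failure probability of $\Rstar$ is thus at most
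\[
1-(1-\eta_E)(1-\eta_G)+\eta_E\eta_G=\eta_E+\eta_G .
\]

(ii) If $M$ or $A$ is below a constant depending on $\eta$ and $|\calK|$, then $t$ is bounded below and the claim is trivial. Assume therefore that Lemma~\ref{lem:power} applies and that $m\ge25C_1^2$. Let $\mathcal E\in\mathcal F$ be the event that $\widehat L$ is safe and at least $1/(1000Mh^2)$. Lemmas~\ref{lem:sound} and~\ref{lem:power} give $\Prob(\mathcal E^c)\le Ct$. On $\mathcal E$, since $m\ge M/(4b)$,
\[
d\ge\frac{(m\widehat L)^{1/2}}{10C_1}\ge\frac{9c^2}{h}
\]
for a constant $c>0$ depending only on $b$. Hence
\[
\E[\bar w\,\ind_{\mathcal E}]\le\int\exp\Bigl(-c\sqrt{\Delta_K(p(u))/h}\Bigr)\,d\pi(u).
\]

At least half of the block averages are at least as far from $\bar g$ as their median is. So $|\Phi_K^{\mathrm{med}}-\bar g|$ is at most twice their mean distance from $\bar g$. By Lemma~\ref{lem:variance}, on $\mathcal E$,
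\[
\E\bigl[|\Phi_K^{\mathrm{med}}-\bar g|\bigm|\mathcal F\bigr]\le\bar w+t .
\]
Finally, on $\mathcal E$,~\eqref{eq:deficit} gives
\[
(R_K-\Rstar_K)_+\le|R_K-R_{K,A}|+C_1\bar w+|\Phi_K^{\mathrm{med}}-\bar g|+t+\sqrt{\lambda/(2A)}.
\]
Take expectations, using $\E|R_K-R_{K,A}|\le A^{-1/2}$ and the bound $1$ on $\mathcal E^c$.
\end{proof}

\section{Minimax Bounds}\label{app:minimax}

Throughout this appendix, let $v=p_+(1-p_+)\ge16x_0^2$ and $\epsilon(s)=\min\{1,Bs^\kappa\}$. A model satisfies~\eqref{eq:margin} if all of its gaps are at least $s$ and units with gap at most $x_0$ have mass at most $\epsilon(s)$. Every model constructed below is of this kind.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Condition~\eqref{eq:margin} holds for all $x>0$ with $B'=\max\{B,x_0^{-\kappa}\}$ in place of $B$. The integral in Theorem~\ref{thm:main}(ii) therefore equals
\[
\int_0^\infty e^{-y}\,\pi\{\Delta_K(p(u))\le hy^2/c^2\}\,dy\le B'\,\Gamma(2\kappa+1)\,(h/c^2)^\kappa .
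\]
Since $h\ge1/M$, we also have $e^{-\Lambda}\le CM^{-\kappa}\le Ch^\kappa$. This proves the first claim.

\emph{Two-point reduction.} Suppose that $P,Q\in\calP(\rho,\kappa,B)$ induce laws of the vote matrix at total variation distance at most $1/4$. Validity under $Q$ implies $\Prob_P(\underline R\le R_K(Q))\ge1/4$, so
\[
\Short_P(\underline R)\ge\tfrac14\bigl(R_K(P)-R_K(Q)\bigr).
\]
We construct three such pairs. In the first two, we use that the Kullback--Leibler divergence of Bernoulli$(x)$ from Bernoulli$(y)$ is at most $(x-y)^2/(y(1-y))$. By Pinsker's inequality, a total divergence of at most $1/8$ suffices.

\emph{Sampling of units.} Each unit has either $f\equiv1$ or $f\equiv(p_-+p_+)/2$, so its gap exceeds $x_0$. Give the first type probability $\frac12+\frac1{8\sqrt A}$ under $P$ and $\frac12$ under $Q$. The divergence is at most $1/16$, and the coverages differ by $1/(8\sqrt A)$.

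\emph{Shared rows.} Let $\rho>0$ and $s=x_0\sqrt\rho/(8\sqrt M)$. Let $Z\in\{-1,1\}$ have mean $1/(8\sqrt M)$ under $P$ and $-1/(8\sqrt M)$ under $Q$. In both models, a mass $\epsilon(s)$ of units has $f(z,u)=p_++x_0\sqrt\rho\,z$, and the rest have $f\equiv1$. Then $|\sigma(u,u')|\le\rho$ for all $u,u'$. Units of the first type have acceptance probability $p_++s\in G_K$ under $P$ and $p_+-s\notin G_K$ under $Q$. The models differ only in the law of the $M$ signs, whose divergence is at most $5/64$. The coverages differ by $\epsilon(s)\ge c(\rho/M)^{\kappa/2}$.

\emph{Moment matching.} This pair has independent columns and yields the order found in~\cite{lin}. We give a direct construction because a one-sided bound requires a two-point statement. Let $k=\lceil\min\{\log A,M\}\rceil$ and $s=x_0/(16\sqrt{Mk})$. Consider the $2k+3$ nodes and weights
\[
\mathcal N=\{-k,\dots,k\}\cup\{-\tfrac12,\tfrac12\},\qquad
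\omega(x)=\prod_{y\in\mathcal N}(x-y),\qquad
\mu_y=\frac{\omega'(0)}{\omega'(y)}.
\]
The $\mu_y$ are proportional to the weights of a divided difference, so they annihilate polynomials of degree at most $2k+1$. In particular they sum to zero. They are symmetric in $y$ and $\mu_0=1$, so $\sum_{y\ge0}\mu_y=1/2$. For an integer node $y\ne0$,
\[
|\mu_y|=\frac{(k!)^2}{(k+y)!\,(k-y)!\,(4y^2-1)}\le\frac1{4y^2-1}.
\]
The integer nodes thus carry absolute weight at most $2$. The other two weights are equal and cancel the sum of the integer weights. Hence $\sum_y|\mu_y|\le4$.

Put $p^{(y)}=p_++s(y+\frac14)$. Then $s/4\le|p^{(y)}-p_+|\le2ks\le x_0$, and $p^{(y)}\in G_K$ exactly when $y\ge0$. Let $\epsilon=\epsilon(s/4)$. Give units with $f\equiv p^{(y)}$ mass $\frac\epsilon2(\mu_y)_+$ under $P$ and $\frac\epsilon2(-\mu_y)_+$ under $Q$. These masses have the same total in both models, and it is at most $\epsilon$. The remaining units have $f\equiv1$. The coverages differ by $\epsilon/4\ge c(Mk)^{-\kappa/2}$.

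The density of Bernoulli$(p)^{\otimes M}$ with respect to Bernoulli$(p_+)^{\otimes M}$ is
\[
\prod_{i=1}^M\bigl(1+(p-p_+)(Y_i-p_+)/v\bigr).
\]
By Cauchy--Schwarz and orthogonality, the squared $L^1$ distance between the laws of one column under $P$ and $Q$ is at most
\[
\sum_{j=2k+2}^M\binom Mjv^{-j}\Bigl(\sum_y\mu_y(p^{(y)}-p_+)^j\Bigr)^2
\le16\sum_{j=2k+2}^M\Bigl(\frac{eM}{2k}\cdot\frac{4k^2s^2}{v}\Bigr)^j
\le16\sum_{j=2k+2}^Me^{-4j}.
\]
If $\log A\ge M$, the sum is empty. Otherwise $k\ge\log A$, and the bound is at most $e^{-2k}/16\le(4A)^{-2}$. The $A$ columns are i.i.d., so the total variation distance between the matrix laws is at most $1/4$.

The largest of the three coverage differences is at least a constant times the expression in the lower bound, because $1/k\ge\frac14(1/\log A+1/M)$. The final assertions follow by comparing the two displayed bounds of the theorem.
\end{proof}

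\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Let $s^2=\kappa v\log M/(8M)$, and take $M$ large enough that $s\le x_0$. Let a mass $\epsilon(s)$ of units have $f\equiv p_++s$ and the rest $f\equiv1$. This model lies in $\calP(0,\kappa,B)$ and has $R_K=1$. A Clopper--Pearson lower limit at failure level at most $1/2$ does not exceed the sample proportion. Hence
\[
R_K-\Rmass_K\ge\max\{\xi_E,\,1-S_K/A\}.
\]
If $\xi_E\ge M^{-\kappa/4}$, the claim follows at once.

Otherwise, let $\mathcal C$ be the set of column counts whose interval is contained in $G_K$, and write $\Prob_p$ for the $\mathrm{Binomial}(M,p)$ law. Such an interval misses every $p\in(p_-,p_+)$, so $\Prob_p(\mathcal C)\le\xi_E$ for these $p$. By continuity the same holds at $p_+$. Cauchy--Schwarz, applied to the density in the preceding proof, gives
\[
\Prob_{p_++s}(\mathcal C)\le\bigl(\xi_E(1+s^2/v)^M\bigr)^{1/2}\le M^{-\kappa/16}\le\tfrac12
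\]
for large $M$. Therefore $\E(1-S_K/A)\ge\epsilon(s)/2\ge c(\log M/M)^{\kappa/2}$.
\end{proof}

\end{document}
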